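# Exactly Uniform Rerandomization at Every Subexponential Acceptance Probability: A Generalized Birthday Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Rerandomization draws a treatment assignment uniformly from those whose covariate imbalance is below a threshold, and its inferential theory is built on this uniformity. Rejection sampling needs about $1/p_a$ trials, where $p_a$ is the acceptance probability. Lu, Zhang and Zhu recover uniformity from a pair-switching Markov chain, but only in the limit of infinitely many steps and without a bound on the running time. We give a sampler that stops in finite time and is exactly uniform for every covariate matrix, all group sizes and every feasible threshold. For comparable group sizes and independent covariates with regular densities, in dimension up to a small power of the sample size $n$, it replaces the cost $1/p_a$ by $p_a^{-o(1)}$ throughout the range $p_a=e^{-o(n)}$. For stringent thresholds the cost is $p_a^{-(1+o(1))/\log_2(n/\log(1/p_a))}$, the exponent with which Wagner's generalized birthday method finds a single solution. We also prove that pair switching needs $p_a^{-1+o(1)}$ steps at such thresholds.

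## 1 Introduction

Random assignment justifies causal conclusions without an outcome model, but the assignment actually drawn may leave the two groups visibly different. Rerandomization, formalized by Morgan and Rubin (2012), removes this risk by drawing uniformly from the set $\mathcal W_a$ of assignments with Mahalanobis imbalance at most $a$. The large-sample theory of Li et al. (2018) and Wang and Li (2022) is derived for this uniform law, and a Fisher randomization test requires many independent draws from it.

The obstacle is computation. Discarding unacceptable assignments costs about $1/p_a$ trials per draw, and $p_a$ is roughly $(ea/p)^{p/2}$ with $p$ covariates. Hardware acceleration makes each trial cheaper (Goldstein et al., 2025). Local search and gradient methods need fewer trials, but do not preserve the uniform law (Krieger et al., 2019; Zhu and Liu, 2023; Lu et al., 2023; Ribeiro Junior, 2026).

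The closest work is Lu, Zhang and Zhu (2026). They run a pair-switching Metropolis chain that favors balanced assignments, and cancel its bias with a final rejection step. Their Theorem 3.2 concludes that the output is uniform on $\mathcal W_a$. Its proof takes the chain to be stationary, so the guarantee holds as the number of steps tends to infinity. Their Appendix A.3 bounds the total variation error of a finite run in terms of a spectral gap, which is not estimated.

We strengthen this theorem in two ways. First, uniformity becomes exact in finite time, with no model for the covariates (Theorem 3.4(i)). Second, we bound the running time when the covariates have regular densities. With $L=\log(1/p_a)$ and comparable group sizes, the factor $e^L$ of rejection sampling becomes
$$\exp\Big(C\sqrt L+\frac{CL}{\log(n/L)}\Big)$$
for all $L\le cn$, at an extra cost polynomial in $p$ and $\log n$ (Theorem 3.4(ii)). We know of no earlier exact sampler for $\mathcal W_a$ with cost $p_a^{-o(1)}$. A better analysis of pair switching at its recommended temperature could not give this bound (Proposition 4.1).

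We keep the plan of a biased proposal followed by an exact correction. Our proposal changes many units at once, using the list-merging idea of Blum et al. (2003) and Wagner (2002). On rare draws these lists are poor, and ignoring such draws would destroy exactness. We instead oversample them by just enough to pay for their larger importance weights. This introduces an unknown normalizing constant, which is the same for every assignment and never has to be computed.

Section 2 fixes notation. Section 3 develops the sampler and states its guarantees, Section 4 compares it with pair switching, and Section 5 discusses limitations. Proofs are in Appendix A and further related work is in Appendix B.

## 2 Preliminaries

### 2.1 Classical Rerandomization

There are $n$ units, of which $n_t\ge1$ are treated and $n_c=n-n_t\ge1$ are controls. Put
$$\rho=n_t/n,\qquad v=\rho(1-\rho),\qquad n_*=nv=n_tn_c/n.$$
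Unit $i$ has covariates $X_i\in\mathbb R^p$. Their sample mean is $\bar X$, and their sample covariance matrix $S_{XX}$ is assumed invertible. With $\Gamma=n_*S_{XX}$ and $z_i=\Gamma^{-1/2}(X_i-\bar X)$,
$$\sum_i z_i=0,\qquad v\sum_i z_iz_i^\top=(1-1/n)I. \tag{1}$$
Let $\mathcal W=\{w\in\{0,1\}^n:\sum_iw_i=n_t\}$. The Mahalanobis imbalance and the acceptable set are
$$M(w)=\Big\|\sum_iw_iz_i\Big\|^2,\qquad \mathcal W_a=\{w\in\mathcal W:M(w)\le a\}.$$
Classical rerandomization (RR) draws uniformly from $\mathcal W$ until it hits $\mathcal W_a$.

The threshold is specified together with $p_a=\mathbb P(\chi_p^2\le a)$, and we write $L=\log(1/p_a)$. Since $M$ has mean $p$ on $\mathcal W$, the case of interest is $0<a<p$. There, the Chernoff bound and Stirling's formula give
$$p_a\le\bar p_a:=(a/p)^{p/2}e^{(p-a)/2}\le C\sqrt p\,p_a. \tag{2}$$
In particular, $a^{-p/2}\le2^p/p_a$.

We write $P_\rho$ for the law of independent Bernoulli$(\rho)$ assignments on any set of units. It gives equal mass to all elements of $\mathcal W$.

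### 2.2 Covariate Model and Computational Cost

The distributional part of the following assumption is used only to bound running times.

**Assumption 2.1.** The parameter $\Lambda$ satisfies
$$\max(p,\log n)\le\Lambda\le n^{1/150},\qquad \min(n_t,n_c)\ge n/\Lambda. \tag{3}$$
The $X_i$ are independent with densities $f_i$, and for all $i$ and all $h\in\mathbb R^p$,
$$\mathbb P(\|X_i\|>\Lambda)\le n^{-2},\qquad \int|f_i(x+h)-f_i(x)|\,dx\le\Lambda\|h\|.$$

For comparable group sizes, standard normal covariates satisfy the assumption with $\Lambda=O(p+\log n)$. Arbitrary deterministic covariates of norm at most $n^{c}$, perturbed by $N(0,n^{-2c}I)$ noise, are also covered when $p\le n^c$ and $c$ is small. The assumption remains true if $\Lambda$ is increased within (3).

We count arithmetic operations, comparisons, roundings, elementary function evaluations and uniform random draws at unit cost. A Cholesky factor may replace $\Gamma^{1/2}$, as this only rotates the $z_i$. Expected running times are conditional on the covariates. The letters $c,C$ denote positive absolute constants, and $n$ is assumed to exceed an absolute constant $n_0$. Floors of vectors are coordinatewise.

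## 3 Method

### 3.1 Rounds and Menus

Each of our algorithms repeats independent *rounds* until one returns an assignment. A round will return every $w\in\mathcal W_a$ with the same positive probability, and will return nothing else. The output is then exactly uniform. By Wald's identity, the expected time is the expected cost of a round divided by its success probability.

A *cell* is a set of units. A *menu* for a cell is a random finite list $\mathcal C$ of assignments of that cell with two properties:

- all entries treat the same number of units;
- a uniformly chosen entry has law $P_\rho$, after averaging over $\mathcal C$.

Choosing entries nonuniformly lets us steer the imbalance. For fine steering, we need menus whose entries have covariate sums that agree in many digits.

**Lemma 3.1.** Let $k,d,\nu$ be positive integers and $m=2^k\nu$. Any integers $y_1,\dots,y_m$ determine a family of disjoint subsets of $\{0,1\}^m$, called classes, such that:

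1. each class has $2^\nu$ elements, and $\sum_lx_ly_l$ is constant on it modulo $2^{kd}$;
2. at most a fraction $2^{k+d-\nu}$ of the points belong to no class;
3. given $x$, one can list its class, or find that it has none, in $2^\nu m^{C}$ operations.

Given integer labels for the units of a cell of even size, the *collision menu* with parameters $(k,d,\nu)$ is defined as follows. Pair the units in a fixed way and draw an assignment from $P_\rho$. Call a pair discordant if exactly one member is treated. For the $l$th discordant pair, $l\le m$, let $x_l$ indicate that its first member is treated, and let $y_l$ be the first label minus the second. The menu lists the assignments obtained by replacing $x$ with each member of its class. If there are fewer than $m$ discordant pairs, or $x$ has no class, it lists only the original draw.

The *short* collision menu is defined in the same way, after splitting each class into lexicographically consecutive pairs.

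Both are menus. Given which pairs are discordant and the assignment outside the first $m$ of them, $x$ is uniform, and resampling it within a block of a fixed partition keeps it uniform. All entries have the same sum of treated labels modulo $2^{kd}$.

Our labels encode rounded covariates. For a precision $\delta>0$ and a power of two $Q$, put
$$\phi(t)=\sum_{l=1}^pQ^{l-1}t_l\quad(t\in\mathbb Z^p),\qquad \lambda_i=\phi(\lfloor X_i/\delta\rfloor). \tag{4}$$

### 3.2 Digit-by-Digit Rejection Sampling

The first algorithm picks a target for the rounded covariate sum and matches its binary digits in blocks, starting from the least significant. Suppose that $0<a<p$ and $p\le L\le n_*/1280$.

Let $k$ be the largest integer with $640k^32^kL\le n_*$. Let $Q\ge2$ be the least power of two with $\delta:=n^{-3}/Q\le\sqrt a$. Set
$$D=p\log_2Q,\quad J=k^2,\quad \ell=\lceil D/J\rceil,\quad D_j=\min(j\ell,D),$$
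$$d=\lceil D/k\rceil,\qquad \nu=d+2\ell+4k.$$

Fix $J$ disjoint cells, each with $\lfloor n/(2J)\rfloor$ pairs. Cell $j$ uses the collision menu for the labels $\lambda_i\bmod 2^{D_{j-1}}$, so the sums $\sum_iw_i\lambda_i$ of its entries agree modulo $2^{D_{j-1}}$. Let $\mu_j(\mathcal C)$ be the largest fraction of entries whose sums agree modulo $2^{D_j}$. Then $2^{-\ell}\le\mu_j(\mathcal C)\le1$. The possible targets are
$$\mathcal B=\big\{t\in\mathbb Z^p:\|t-n_t\bar X/\delta\|_\infty\le n+\sqrt{a\operatorname{tr}\Gamma}/\delta\big\}.$$

**Algorithm 1 (one round).**

1. Draw $t$ uniformly from $\mathcal B$. Assign the units outside the cells according to $P_\rho$.
2. For each $j$, draw menus until one is kept, keeping $\mathcal C$ with probability $\mu_j(\mathcal C)$. Call it $\mathcal C_j$, and provisionally assign cell $j$ by its first entry.
3. For $j=1,\dots,J$, find the entries of $\mathcal C_j$ that, with all other units as currently assigned, give
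$$\sum_iW_i\lambda_i\equiv\phi(t)\pmod{2^{D_j}}.$$
Select each of them with probability $1/(|\mathcal C_j|\mu_j(\mathcal C_j))$ and assign cell $j$ accordingly. With the remaining probability, fail.
4. Return $W$ if $W\in\mathcal W_a$ and $\sum_iW_i\lfloor X_i/\delta\rfloor=t$. Otherwise fail.

Step 2 favors menus whose next digits are unevenly spread, by exactly the factor that Step 3 divides out.

**Theorem 3.2.** For every covariate matrix with $\mathcal W_a\ne\emptyset$, Algorithm 1 stops almost surely and its output is exactly uniform on $\mathcal W_a$. Under Assumption 2.1, with probability $1-O(1/\Lambda)$, its expected time is at most
$$n^{Cp}\,p_a^{-1/k-3/k^2}.$$

### 3.3 Gaussian Guidance for Many Covariates

The factor $n^{Cp}$ arises because Algorithm 1 leaves the leading digits to chance. The second algorithm removes it by steering the imbalance from coarse scales to fine ones.

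Suppose that $0<a<p$, and that $\Lambda\ge L$ is a power of two satisfying (3). The algorithm first checks the condition
$$\mathcal E:\qquad \max_i\|X_i\|\le\Lambda\quad\text{and}\quad\Gamma\succeq n\Lambda^{-4}I,$$
and runs RR if it fails. Put
$$\sigma^2=\frac a{p-a},\quad \eta=(a/p)^{p/2},\quad b=\Lambda^4,\quad s=\Lambda^{30},\quad \delta_j=\Lambda^{-41-j}.$$
In this subsection, $J\ge0$ is the least integer with $\Lambda^{55}\delta_{J+1}\le\sigma\sqrt n$.

Each cell has $b$ units, and a *batch* consists of $s$ cells with independent menus. Batches are arranged in levels.

- **Level $0$** has $G_0=\lfloor(1-\Lambda^{-2})n/(sb)\rfloor$ batches. A menu consists of $b$ independent uniform rearrangements of a single draw from $P_\rho$.
- **Level $j$**, for $1\le j\le J$, has $G_j=2\Lambda^{110}$ batches. It uses short collision menus with labels (4) and
$$\delta=\delta_j,\quad Q=\Lambda^{J+47},\quad k=\log_2\Lambda,\quad d=p(J+47),\quad\nu=k+d+1.$$

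The remaining $n_f$ units form the *filler*. Appendix A.4 shows that $n_f\ge n/(2\Lambda^2)$. Let $\beta$ be the Binomial$(n_f,\rho)$ mass function and $\beta_*$ its maximum.

The *center* of a menu is the average over its entries of $\sum_{i\in\text{cell}}w_iz_i$. The *increment* $\xi$ of an entry is its own sum minus the center. Let $V$ be the average of $\xi\xi^\top$ over the menu. A batch is *defective* unless the sum over its cells satisfies
$$\sum V\succeq(1-\Lambda^{-2})\frac{sb}nI\quad\text{at level }0,\qquad \sum V\succeq\frac{\delta_j^2}nI\quad\text{at level }j\ge1.$$
Put $\gamma_j=\Lambda^3/G_j\le1$, and let $F=\sum_j\gamma_j\cdot\#\{\text{defective batches at level }j\}$.

Number the cells $1,\dots,R$ in order of increasing level, and define
$$\Sigma_i=\sigma^2I+\sum_{i'>i}V_{i'},\qquad g_i(r)=\frac{e^{-r^\top\Sigma_i^{-1}r/2}}{\sqrt{\det(\Sigma_i/\sigma^2)}},\qquad h_i=g_i+\eta.$$
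The function $g_i$ is a Gaussian forecast of how well the cells after $i$ can cancel an imbalance $r$. The added constant $\eta$ covers the tails, where that forecast is inaccurate.

**Algorithm 2 (one round).**

1. Divide the units uniformly at random among the cells and the filler.
2. For each batch, at level $j$ say, draw its menus until they are kept. Keep a defective draw always, and any other draw with probability $e^{-\gamma_j}$.
3. Let $u$ be $n_t$ minus the number of units treated by the menus. With probability $\beta(u)/\beta_*$, treat a uniform $u$-subset of the filler. Otherwise fail.
4. If $F>\Lambda$, select entries independently and uniformly, and set $\Omega=1$. If $F\le\Lambda$, let $r_0$ be the sum of all centers plus $\sum_{i\in\text{filler}}W_iz_i$. For $i=1,\dots,R$, select an entry of menu $i$ with probability proportional to $h_i(r_{i-1}+\xi)$, and put $r_i=r_{i-1}+\xi$. Set
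$$\kappa_i=\frac{\operatorname{avg}_\xi h_i(r_{i-1}+\xi)}{h_{i-1}(r_{i-1})},\qquad \Omega=\frac{h_0(r_0)}{h_R(r_R)}\prod_{i=1}^R\kappa_i.$$
5. If $M(W)\le a$, return $W$ with probability $\Omega e^{-F}/(3\bar p_a)$. Otherwise fail.

**Theorem 3.3.** For every covariate matrix with $\mathcal W_a\neq\emptyset$, Algorithm 2 is well defined, stops almost surely, and has output exactly uniform on $\mathcal W_a$. Under Assumption 2.1, with probability $1-O(1/\Lambda)$, its expected time is at most
$$\Lambda^C\big(n+p_a^{-1/\log_2\Lambda}\big).$$
The second term can be omitted if $a\ge\Lambda^{27}/n$.

### 3.4 The Combined Sampler

The combined sampler takes $\Lambda$ as an input. It runs RR unless $n\ge n_0$, condition (3) holds, and
$$\Lambda\le n^{1/400},\qquad 0<a<p,\qquad L\le n_*/1280. \tag{5}$$
When all of these hold, let $\Lambda_1$ be the largest power of two not exceeding $n^{1/150}$. If $L>\Lambda_1$, it runs Algorithm 1. If $L\le\Lambda_1$, it runs Algorithm 2 with parameter $\Lambda'$, the smaller of $\Lambda_1$ and the least power of two that is at least $\Lambda e^{\sqrt L}$.

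**Theorem 3.4 (main theorem).**

(i) For every input with $\mathcal W_a\ne\emptyset$, the combined sampler stops almost surely and returns each element of $\mathcal W_a$ with probability exactly $1/|\mathcal W_a|$.

(ii) Under Assumption 2.1 and (5), with probability $1-O(1/\Lambda)$ over the covariates, $\mathcal W_a$ is nonempty and the expected time is at most
$$n\Lambda^C\exp\Big(C\sqrt L+\frac{CL}{\log(n_*/L)}\Big).$$

**Corollary 3.5.** In the setting of Theorem 3.4(ii), the following hold with probability tending to one.

1. If $L\to\infty$ and $L=o(n_*)$, the expected time is at most $n\Lambda^Cp_a^{-o(1)}$.
2. If $L=O(\log^2n)$, it is polynomial in $n$. If $L=o(\log^2n)$ and $\Lambda=n^{o(1)}$, it is $n^{1+o(1)}$.
3. If $p\log^2n=o(L)$ and $L=o(n_*)$, Algorithm 1 takes expected time at most $p_a^{-(1+o(1))/\log_2(n_*/L)}$.

By part (i), the design is identical to RR, even if the covariate model is wrong. Every inferential result for RR therefore applies under its own hypotheses. Independent runs supply the independent uniform draws needed for a finite-sample valid Fisher randomization test.

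## 4 Comparison with Pair Switching

The chain of Lu, Zhang and Zhu (2026) starts uniformly on $\mathcal W$. It proposes a uniformly chosen swap $w\to w'$ of a treated unit and a control, and moves with probability $\min\{1,(M(w)/M(w'))^{1/T}\}$. Their algorithms differ in when they stop or restart this chain.

**Proposition 4.1.** Suppose that Assumption 2.1 holds, $0<a\le n^{-10}$ and $L\le n_*/16$. With probability $1-O(1/\Lambda)$ over the covariates, the following holds for all $T>0$, all $N$ and every fixed restart schedule. The probability that the first $N$ assignments examined include an acceptable one is at most $2Nn^{11/T}p_a$.

Their recommended temperature is $T=1.8/p$. If $p\log n=o(L)$, pair switching thus needs $p_a^{-1+o(1)}$ steps to find even one acceptable assignment. For example, take fixed $p$, equal groups, normal covariates and $L=(\log n)^{3/2}$. Then RR and pair switching take superpolynomial time, while the combined sampler takes time $n^{1+o(1)}$.

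## 5 Conclusion and Discussion

Exact uniformity does not require paying any fixed power of $1/p_a$. For regular covariates, this holds at every acceptance probability that is subexponential in the size of the smaller group.

The results are theoretical. The constants, especially in Algorithm 2, were chosen to keep the proofs short and are far too large for practical use. We make no claim to outperform pair switching at the sample sizes of current experiments. The time bounds also require densities, although exactness does not.

The polynomial range $L=O(\log^2n)$ is unlikely to extend much further. Assuming subexponential hardness of worst-case lattice problems, Vafa and Vaikuntanathan (2025) show that no polynomial-time algorithm finds a signed sum of $n$ standard normal numbers of size at most $\sqrt n\,2^{-\log^{3+\epsilon}n}$. Whether the exponent in Corollary 3.5(3) can be lowered remains open.

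## Appendix A. Technical Proofs

We use Chebyshev's inequality in the Frobenius norm: if $Y_1,\dots,Y_s$ are independent matrices with $\|Y_l\|_F\le B$, then
$$\mathbb P\Big(\Big\|\sum_l(Y_l-\mathbb EY_l)\Big\|_{\rm op}\ge t\Big)\le sB^2/t^2. \tag{6}$$
Under (3), $\Lambda$ is large, $v\ge1/(2\Lambda)$, and Stirling's formula gives $P_\rho(\mathcal W)=(1+o(1))(2\pi n_*)^{-1/2}$. Condition $\mathcal E$ implies
$$n\Lambda^{-4}I\preceq\Gamma\preceq n\Lambda^2I,\qquad\|z_i\|\le2\Lambda^3/\sqrt n. \tag{7}$$

### A.1 Proof of Lemma 3.1

Let $N=2^\nu$. Place $\nu$ consecutive coordinates at each leaf of a complete binary tree of height $k$. For each node of height $j$, we construct disjoint $N$-element classes in the cube on its coordinates, on each of which the partial sum is constant modulo $2^{jd}$. A leaf has one class, its whole cube.

At a node of height $j\ge1$, take any class $A$ of the left child and any class $B$ of the right child. On $A\times B$ the sum is constant modulo $2^{(j-1)d}$, so it has at most $2^d$ residues modulo $2^{jd}$. List the points of each residue lexicographically and cut the list into runs of length $N$, discarding an incomplete last run. These runs, over all $A$ and $B$, are the classes of the node. At the root they satisfy part 1.

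At most $2^dN$ of the $N^2$ points of $A\times B$ are discarded. The largest uncovered fraction $u_j$ at height $j$ therefore satisfies $u_0=0$ and $u_j\le2u_{j-1}+2^d/N$. This gives part 2.

For part 3, work upward from the leaves. Suppose the classes $A,B$ containing the two halves of $x$ at a node are known. Sort $B$ by residue, breaking ties lexicographically. For each element of $A$, the partners in $B$ that give the residue of $x$ form an interval, found by binary search. The cumulative lengths of these intervals give the rank of $x$ in its list. They also let us write down its run, or see that the run is incomplete. This takes $Nm^C$ operations at each of fewer than $m$ nodes. ∎

### A.2 Two Lemmas on the Covariates

**Lemma A.1.** Under Assumption 2.1:

(a) For every unit vector $u$, the density of $u^\top X_i$ is at most $\Lambda/2$.

(b) For every $\delta>0$, the law of $X_i$ is within total variation distance $p\Lambda\delta$ of that of $\delta(\lfloor X_i/\delta\rfloor+U)$, where $U$ is independent and uniform on $[0,1)^p$.

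(c) For $\omega\ne0$ and real $t$, $\ \mathbb E[1-\cos(\omega^\top X_i+t)]\ge\frac12\lceil\pi\Lambda/\|\omega\|\rceil^{-2}$.

(d) Condition $\mathcal E$ holds with probability $1-O(\Lambda^8/n)$.

*Proof.* (a) We have $\mathbb P(t<u^\top X_i\le t+h)\le d_{TV}(X_i,X_i+hu)\le\Lambda h/2$.

(b) Let $A_l$ average a function over the grid intervals of length $\delta$ in coordinate $l$. It is a contraction on $L^1$, and
$$\|f_i-A_lf_i\|_1\le\delta^{-1}\int_{-\delta}^\delta\Lambda|t|\,dt=\Lambda\delta.$$
The second law has density $A_1\cdots A_pf_i$, so the claim follows by telescoping.

(c) Translation by $\pi\omega/\|\omega\|^2$ changes the sign of $\mathbb Ee^{\mathrm i\omega^\top X_i}$. Hence $|\mathbb Ee^{\mathrm i\omega^\top X_i}|\le\pi\Lambda/(2\|\omega\|)$. Apply this to $m\omega$ with $m=\lceil\pi\Lambda/\|\omega\|\rceil$, and use $1-\cos mx\le m^2(1-\cos x)$.

(d) The norm bound fails with probability at most $1/n$. For $l\le n/2$, let $Y_l=X_{2l-1}-X_{2l}$ if this vector has norm at most $2\Lambda$, and $Y_l=0$ otherwise. By (a), $|u^\top Y_l|\ge1/(2\Lambda)$ with probability at least $1/2-2n^{-2}$, so $\mathbb EY_lY_l^\top\succeq I/(10\Lambda^2)$. By (6), with probability $1-O(\Lambda^8/n)$,
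$$(n-1)S_{XX}\succeq\tfrac12\sum_lY_lY_l^\top\succeq\frac n{80\Lambda^2}I.$$
Since $n_*\ge n/(2\Lambda)$, this gives $\Gamma\succeq n\Lambda^{-4}I$. ∎

**Lemma A.2.** Suppose that Assumption 2.1 holds, $0<a<p$ and $L\le n_*/16$. With probability $1-O(\Lambda^8/n)$,
$$|\mathcal W_a|/|\mathcal W|=(1+o(1))p_a,\qquad\text{and hence}\qquad P_\rho(\mathcal W_a)\ge cp_a/\sqrt{n_*}.$$

*Proof.* Work on $\mathcal E$, and put $H=n^{1/10}$ and $\tau=\sqrt a/n$. Let $W\sim P_\rho$, $Z=\sum_i(W_i-\rho)z_i$ and $K=\sum_i(W_i-\rho)$. Let $\varepsilon\sim N(0,I)$ be independent, and let $f$ be the subprobability density of $Z+\tau\varepsilon$ on $\{K=0\}$.

Fix $y$ with $\|y\|\le2\sqrt p$. Fourier inversion of $x\mapsto e^{y^\top x}f(x)$ gives
$$f(y)=\frac1{(2\pi)^{p+1}}\int_{\mathbb R^p}\int_{-\pi}^\pi e^{-\zeta^\top y+\tau^2\zeta^\top\zeta/2}\,\Psi(\zeta,t)\,dt\,d\theta, \tag{8}$$
where $\zeta=y+\mathrm i\theta$ and $\Psi(\zeta,t)=\mathbb E_We^{\zeta^\top Z+\mathrm itK}$.

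*Step 1: the central region $\|\theta\|\le H$, $|t|\le H/\sqrt{n_*}$.* Put $s_i=\zeta^\top z_i+\mathrm it$. By (1) and (7), $\max_i|s_i|=O(H\Lambda^3/\sqrt n)$ and $v\sum_i|s_i|^2=O(H^2)$. For small complex $s$, $\log\mathbb Ee^{(W_i-\rho)s}=vs^2/2+O(v|s|^3)$. Therefore
$$\log\Psi(\zeta,t)=\tfrac12\zeta^\top\zeta-\tfrac12n_*t^2+O(H^3\Lambda^3/\sqrt n).$$
The error is $o(1)$, as is $\tau^2\zeta^\top\zeta$. The integrand in (8) is thus $(1+o(1))e^{-(\|y\|^2+\|\theta\|^2+n_*t^2)/2}$ uniformly on this region. Its integral over the region is
$$(1+o(1))(2\pi)^{(p+1)/2}e^{-\|y\|^2/2}/\sqrt{n_*}.$$

*Step 2: the other regions.* Tilting $W_i$ by $e^{W_iy^\top z_i}$ leaves its variance at least $v/2$. A Bernoulli variable of variance $v'$ has characteristic function of modulus at most $e^{-v'(1-\cos x)}$. Using Step 1 for $\Psi(y,0)$, the integrand in (8) therefore has modulus at most $2e^{-\|y\|^2/2}B(\theta,t)$, where
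$$B(\theta,t)=\exp\Big(-\frac{\tau^2\|\theta\|^2}2-\frac v2\sum_i\big[1-\cos(\theta^\top z_i+t)\big]\Big).$$
It suffices to show that $B$ has integral $O(1/n)$ outside the central region.

Suppose $\|\theta\|\le H$ and $|t|>H/\sqrt{n_*}$. Then $|\theta^\top z_i+t|\le\pi+1$, so (1) gives $B\le e^{-cn_*t^2}\le e^{-cH^2}$. This region has volume $e^{O(\Lambda^2)}$, so its contribution is negligible.

For $\|\theta\|>H$, substitute $\theta=\Gamma^{1/2}\omega$ and shift $t$ by $\omega^\top\bar X$, using periodicity. By (7), the integral is at most $n^p\mathcal I$, where
$$\mathcal I=\int_{\|\omega\|\ge H/(\Lambda\sqrt n)}\int_{-\pi}^\pi\exp\Big(-\frac{\tau^2\|\omega\|^2}2-\frac v2\sum_i\big[1-\cos(\omega^\top X_i+t)\big]\Big)dt\,d\omega.$$
Take the unconditional expectation over the independent $X_i$. Use $e^{-x}\le1-x/2$ on $[0,1]$ and Lemma A.1(c), and split the integral at $\|\omega\|=\pi\Lambda$. This gives
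$$\mathbb E\mathcal I\le2\pi\Big[(2\pi\Lambda)^pe^{-cH^2/\Lambda^5}+(2\pi)^{p/2}\tau^{-p}e^{-n_*/8}\Big].$$
Here $H^2/\Lambda^5\ge n^{1/6}$, $p\log n\le n^{1/75}$ and $\tau^{-p}\le(2n)^pe^{n_*/16}$. So $n^p\mathbb E\mathcal I\le n^{-2}$. By Markov's inequality, $n^p\mathcal I\le1/n$ except with probability $1/n$. This event does not depend on $y$.

*Step 3: removing the smoothing.* Divide $f$ by $P_\rho(K=0)=P_\rho(\mathcal W)$. Given $K=0$, the density of $Z+\tau\varepsilon$ is then $1+o(1)$ times the standard normal density, uniformly on $\|y\|\le2\sqrt p$. Also,
$$\mathbb P(\tau\|\varepsilon\|>n^{-1/4}\sqrt a)\le2^{p/2}e^{-n^{3/2}/4}=o(p_a).$$
Dilating the ball of radius $\sqrt a$ by $1\pm n^{-1/4}$ changes its Gaussian measure by a factor $1+O(pn^{-1/4})$. Sandwiching the event $\|Z\|\le\sqrt a$ between the two dilations proves the lemma. ∎

### A.3 Proof of Theorem 3.2

**Exactness.** The selection probabilities in Step 3 sum to at most one, by the definition of $\mu_j$. Let $\bar\mu_j$ be the mean of $\mu_j(\mathcal C)$ given the covariates. Step 2 multiplies the law of menu $j$ by $\mu_j(\mathcal C)/\bar\mu_j$.

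Fix $w\in\mathcal W_a$. Since $\|\sum_iw_iX_i-n_t\bar X\|^2\le a\operatorname{tr}\Gamma$, the vector $\sum_iw_i\lfloor X_i/\delta\rfloor$ lies in $\mathcal B$. To return $w$, the round must draw this target, match $w$ outside the cells, and select the restriction of $w$ from every menu.

Suppose that all menus contain these restrictions and that the choices before stage $j$ agree with $w$. The provisional entries of later cells have the same label sums as $w$ modulo $2^{D_j}$. So the restriction of $w$ is eligible at stage $j$, and is selected with probability $1/(|\mathcal C_j|\mu_j(\mathcal C_j))$. The factors $\mu_j(\mathcal C_j)$ cancel, leaving a uniform entry of an unweighted menu. By the definition of a menu,
$$\mathbb P(\text{the round returns }w)=\frac{P_\rho(w)}{|\mathcal B|\prod_j\bar\mu_j}. \tag{9}$$
This is positive and constant on $\mathcal W_a$.

**Sizes of the parameters.** We have $n^{-3}a^{-1/2}\le Q\le2\max(1,a^{-1/2})$. By (2) and $p\le L$,
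$$2^D\le4^p/p_a,\qquad D\le4L,\qquad2^{-D}\le n^{Cp}p_a. \tag{10}$$
The minimality of $Q$ gives $\sqrt a/\delta\le2n^3\sqrt p$, so $|\mathcal B|\le n^{Cp}$ on $\mathcal E$.

Since $\nu\le10kD$, the number of discordant pairs in a cell has mean at least
$$n_*/(2k^2)\ge320k2^kL\ge8m.$$
By the Chernoff bound, it is below $m$ with probability at most $e^{-m}$.

**The normalizing constants.** Apply Lemma A.1(b) at precision $n^{-3}=Q\delta$. At a total variation cost of at most $1/n$, we may assume
$$\lfloor X_i/\delta\rfloor=Q\lfloor n^3X_i\rfloor+\lfloor QU_i\rfloor,$$
with the $U_i$ uniform and independent of each other and of the first terms. The labels $\lambda_i$ are then independent and uniform modulo $2^D$.

Menu $j$ depends only on the lowest $D_{j-1}$ bits of the labels. Condition on these bits and on the menu, and suppose that the menu has $2^\nu$ entries. Their sums can take $q_j=2^{D_j-D_{j-1}}$ residues modulo $2^{D_j}$. Two distinct entries differ at some unit, whose next bits are still uniform, so their residues agree with probability $1/q_j$. The frequencies $\pi_r$ of the residues therefore satisfy
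$$\mathbb E\sum_r(\pi_r-1/q_j)^2\le2^{-\nu}.$$
Adding the probability of a one-entry menu, and using $q_j\le2^\ell$ and $J\le4^k$, we obtain
$$\mathbb E\bar\mu_j\le\frac1{q_j}+2^{-\nu/2}+2^{k+d-\nu}+e^{-m}\le\frac{1+3/J}{q_j}.$$
The cells are disjoint, so the $\bar\mu_j$ are independent and $\mathbb E\prod_j\bar\mu_j\le e^32^{-D}$. By Markov's inequality, $\prod_j\bar\mu_j\le n2^{-D}$ with probability $1-O(1/n)$. The same holds under the original covariate law.

**Running time.** By (9), (10) and Lemma A.2, a round succeeds with probability at least $n^{-Cp}$. Step 2 draws at most $2^\ell$ menus per cell in expectation. By Lemma 3.1 and $2^k\le n$, a round has expected cost at most $n^C2^{d+3\ell}$. Finally, (10) gives $2^{d+3\ell}\le C^pp_a^{-1/k-3/k^2}$. ∎

### A.4 Proof of Theorem 3.3

If $\mathcal E$ fails, the algorithm is RR and is exact. Steps 1–4 below hold for all covariates satisfying $\mathcal E$.

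**Step 1: the cells fit.** Suppose $J\ge1$. Minimality of $J$ gives $\sigma<\Lambda^{14-J}/\sqrt n\le\Lambda^{-61-J}$. By (2) and $a/p\le\sigma^2$,
$$L\ge p\log(1/\sigma)-p/2\ge d\log\Lambda.$$
Hence
$$J\le d\le\Lambda,\qquad m=\Lambda\nu\le2\Lambda^2,\qquad2^d\le p_a^{-1/\log_2\Lambda}. \tag{11}$$
The positive levels use at most $2\Lambda^{145}\le2n\Lambda^{-5}$ units. So for every $J\ge0$ we have $n_f\ge n/(2\Lambda^2)$, and therefore $\beta_*\le C\Lambda/\sqrt{n_*}$.

**Step 2: the increments are small.** At level $0$, (7) gives $\|\xi\|\le2\Lambda^7/\sqrt n$.

At level $j\ge1$, let $w,w'$ be the entries of a menu, with $w'=w$ if there is only one. The vector $t=\sum_i(w_i-w_i')\lfloor X_i/\delta_j\rfloor$ satisfies $\phi(t)\equiv0$ modulo $2^{kd}=Q^p$. It also satisfies $\|t\|_\infty\le b(\Lambda/\delta_j+1)<Q$. Reducing successively modulo $Q,Q^2,\dots,Q^p$ shows that $t=0$. Thus
$$\xi=\pm\tfrac12\delta_j\Gamma^{-1/2}\Delta,\qquad\Delta=\sum_i(w_i-w_i')\big(X_i/\delta_j-\lfloor X_i/\delta_j\rfloor\big). \tag{12}$$
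Since $\|\Delta\|^2\le b^2p\le\Lambda^9$, we get $\|\xi\|\le\Lambda^7\delta_j/\sqrt n$. At every level $j\ge0$, it follows that $\|\xi\|\le\Lambda^{50}\delta_{j+1}/\sqrt n$.

Now suppose $F\le\Lambda$. Then at most a fraction $\Lambda^{-2}$ of the batches at each level are defective. For a cell $i$ at level $j$,
$$\Sigma_i\succeq\Lambda^{110}\delta_{j+1}^2I/n.$$
For $j<J$ this follows from the nondefective batches at level $j+1$, and for $j=J$ it follows from $\Sigma_i\succeq\sigma^2I$. Consequently, every increment of cell $i$ satisfies
$$\|\Sigma_i^{-1/2}\xi\|\le\Lambda^{-5}. \tag{13}$$

**Step 3: the final acceptance probability is at most one.** If $F>\Lambda$, this holds because $e^{-F}\le p_a\le\bar p_a$. Suppose $F\le\Lambda$, and note that $\eta\ge e^{-2\Lambda}$ by (2).

Fix a cell $i$. Put $x=\Sigma_i^{-1/2}r_{i-1}$ and $\zeta=\Sigma_i^{-1/2}\xi$ for a uniformly chosen entry. Then $\mathbb E\zeta=0$. Write $A=\mathbb E\zeta\zeta^\top$ and $\alpha_i=\operatorname{tr}A\le\Lambda^{-10}$.

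If $\|x\|\le\Lambda$, then $Y=-x^\top\zeta-\|\zeta\|^2/2$ satisfies $|Y|\le2\Lambda\|\zeta\|\le1$. From $e^Y\le1+Y+Y^2/2+|Y|^3$ and (13),
$$\log\frac{\mathbb Eg_i(r_{i-1}+\xi)}{g_i(r_{i-1})}=\log\mathbb Ee^Y\le-\frac{\alpha_i}2+\frac{x^\top Ax}2+C\Lambda^{-2}\alpha_i.$$
On the other hand, $I-(I+A)^{-1}\succeq A-A^2$, so
$$\begin{aligned}\log\frac{g_{i-1}(r_{i-1})}{g_i(r_{i-1})}&=-\tfrac12\log\det(I+A)+\tfrac12x^\top\big[I-(I+A)^{-1}\big]x\\&\ge-\frac{\alpha_i}2+\frac{x^\top Ax}2-\frac{\Lambda^2\alpha_i^2}2.\end{aligned}$$
If instead $\|x\|>\Lambda$, then $g_i(r_{i-1}+\xi)\le e^{-(\Lambda-1)^2/2}\le e^{-4\Lambda}\le\eta/n^2$. Adding $\eta$, we find in both cases that
$$\log\kappa_i\le C\Lambda^{-2}\alpha_i+n^{-2}. \tag{14}$$

The nondefective batches at level $0$, together with the increment bounds of Step 2, give
$$(1-4\Lambda^{-2})(1+\sigma^2)I\preceq\Sigma_0\preceq4\Lambda^{14}(1+\sigma^2)I.$$
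Also $(1+\sigma^2)/\sigma^2=p/a$. Since $\alpha_i\le2\log\det(I+A)$ and $\det(I+A)=\det\Sigma_{i-1}/\det\Sigma_i$, the upper bound yields
$$\sum_i\alpha_i\le2\log\det(\Sigma_0/\sigma^2)\le2p\log(4\Lambda^{14})+4\log(1/\eta)=O(\Lambda\log\Lambda).$$
By (14), $\prod_i\kappa_i\le1+o(1)$. The lower bound on $\Sigma_0$ yields $h_0\le(2+o(1))\eta$ everywhere.

Finally, $\|r_R\|^2=M(W)$. So if $M(W)\le a$, then $h_R(r_R)\ge e^{-(p-a)/2}$. Therefore $\Omega\le3\bar p_a$, as required.

**Step 4: exactness.** Fix the division into cells. Let $\pi_B$ be the probability, given the covariates, that a single draw for batch $B$ is defective, and let $j(B)$ be its level. Redrawing multiplies the joint law of the menus by $e^F/\mathcal Z$, where
$$\mathcal Z=\prod_B\big(1+(e^{\gamma_{j(B)}}-1)\pi_B\big).$$
Each filler assignment $w_f$ with the required count is produced with probability $P_\rho(w_f)/\beta_*$. The selection probabilities telescope, so each tuple of entries is selected with probability $\Omega^{-1}\prod_i|\mathcal C_i|^{-1}$. The final acceptance probability cancels both $\Omega^{-1}$ and $e^F$. By the definition of a menu, for every $w\in\mathcal W_a$,
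$$\mathbb P(\text{the round returns }w\mid\text{division})=\frac{P_\rho(w)}{3\bar p_a\beta_*\mathcal Z}. \tag{15}$$
This is positive and constant on $\mathcal W_a$, and stays so after averaging over the division.

**Step 5: defects are rare.** Now impose Assumption 2.1. We show that $\mathbb E[1_{\mathcal E}\pi_B]=O(\Lambda^{-6})$ for every batch, where the expectation is over the covariates and the division.

*Level $0$.* Fix covariates satisfying $\mathcal E$. At a total variation cost of $(sb)^2/n$, we may draw the units of the batch with replacement, which makes its cells independent. Given the units of a cell and its treated count $u$, the sum for a uniform rearrangement has covariance $u(b-u)S/b$, where $S$ is the sample covariance matrix of the cell's $z_i$. We have $\mathbb Eu(b-u)=b(b-1)v$ and $\mathbb ES=(1-1/n)I/n_*$. Centering $b$ independent entries contributes a further factor $1-1/b$. Hence
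$$\mathbb EV=(1-1/b)^2(1-1/n)\frac bnI\succeq\big(1-\tfrac12\Lambda^{-2}\big)\frac bnI.$$
Since $\|V\|_F\le4\Lambda^{14}/n$, inequality (6) bounds the defect probability by $64\Lambda^{24}/s=64\Lambda^{-6}$.

*Level $j\ge1$.* Fix the division. On $\mathcal E$, (7) and (12) show that the batch is nondefective whenever $\sum\Delta\Delta^\top\succeq4\Lambda^2I$. We bound the unconditional probability that this inequality fails.

By Lemma A.1(b), at a cost $sbp\Lambda\delta_j\le\Lambda^{-6}$, we may take the fractional parts in (12) to be independent and uniform. They are then also independent of the integer parts, and hence of the menus.

A cell has on average $bv\ge\Lambda^3/2$ discordant pairs, while $m\le2\Lambda^2$. With Lemma 3.1(2), this shows that its menu has two entries with probability at least $1/4$. Two distinct entries differ in at least two units, so
$$\mathbb E\Delta\Delta^\top\succeq\tfrac14\cdot\tfrac2{12}I=I/24.$$
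By (6) and $\|\Delta\|^2\le\Lambda^9$, we have $\sum\Delta\Delta^\top\succeq sI/48\succeq4\Lambda^2I$ except with probability $O(\Lambda^{18}/s)$.

**Step 6: running time.** Since $\log\mathcal Z\le2\sum_B\gamma_{j(B)}\pi_B$, Step 5 gives
$$\mathbb E[1_{\mathcal E}\log\mathcal Z]\le C\Lambda^3(J+1)\Lambda^{-6}=O(\Lambda^{-2}).$$
So with probability $1-O(1/\Lambda)$ over the covariates, $\mathcal E$ holds and the average of $\log\mathcal Z$ over divisions is at most one. By Jensen's inequality, the average of $1/\mathcal Z$ is then at least $1/e$. By (2), (15), Lemma A.2 and the bound on $\beta_*$, a round succeeds with probability at least $c/(\Lambda\sqrt p)$.

Each batch is drawn at most $e$ times in expectation. Level $0$ and the filler cost $n\Lambda^C$. The other levels cost $\Lambda^C2^d$ by Lemma 3.1, and (11) gives the stated bound. If $a\ge\Lambda^{27}/n$, then $\sigma\sqrt n\ge\Lambda^{13}$, so $J=0$ and those levels are absent. ∎

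### A.5 Proofs of Theorem 3.4 and Corollary 3.5

If $L>\Lambda_1$, then $p\log n\le\sqrt L$ by (5). In particular $p\le L$, so Theorem 3.2 applies. Its bound is at most the one claimed, because $n^{Cp}\le e^{C\sqrt L}$ and $k\ge c\log(n_*/L)$.

If $L\le\Lambda_1$, then $\max(\Lambda,L)\le\Lambda'\le2\Lambda e^{\sqrt L}$, so Theorem 3.3 applies with parameter $\Lambda'$. Its bound is at most the one claimed, because $L/\log_2\Lambda'\le\sqrt L+CL/\log n$.

All branches, including RR, are exact. Nonemptiness of $\mathcal W_a$ follows from Lemma A.2. This proves the theorem.

Parts 1 and 2 of the corollary follow by substitution. In part 3, $k=(1-o(1))\log_2(n_*/L)\to\infty$ and $p\log n=o(L/k)$, so the claim follows from Theorem 3.2. ∎

### A.6 Proof of Proposition 4.1

By Lemma A.1(a) and a union bound, $\|X_i-X_j\|\ge n^{-4}$ for all $i\ne j$, except with probability $O(\Lambda/n^2)$. On $\mathcal E$, this gives $\|z_i-z_j\|\ge2n^{-5}$. Since $\sqrt a\le n^{-5}$, every assignment one swap away from $\mathcal W_a$ has $M\ge n^{-10}$.

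Almost surely $M>0$ on $\mathcal W$, and (1) gives $M\le n$. By detailed balance, the measure
$$\psi(w)=|\mathcal W|^{-1}(n/M(w))^{1/T}$$
is invariant for the chain. It dominates the uniform initial law, and hence dominates the law at every later time.

Each acceptable assignment has $n_tn_c$ neighbors, and each neighbor proposes it with probability $1/(n_tn_c)$. So any given proposal is acceptable with probability at most $n^{11/T}|\mathcal W_a|/|\mathcal W|$. The same bound holds for each initial state. Lemma A.2 and a union bound finish the proof. ∎

## Appendix B. Additional Related Work

### B.1 Finding Balanced Assignments

The differencing method of Karmarkar and Karp (1982) finds a partition with discrepancy $e^{-c\log^2n}$ in polynomial time, and Turner et al. (2020) extend it to low-dimensional vectors. For random modular subset sum, Flaxman and Przydatek (2005) reach moduli $2^{O(\log^2n)}$ in polynomial time. Lyubashevsky (2005) handles modulus $2^{n^\epsilon}$ in time $2^{O(n^\epsilon/\log n)}$.

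Wagner's (2002) tree of height $k$ matches $D$ bits using lists of size about $2^{D/(k+1)}$, and $n$ items support a height of about $\log_2(n/D)$. This is the exponent in Corollary 3.5(3). These algorithms seek one solution. Lemma 3.1 recasts their merging step as a partition of the cube, so that moving within a class preserves the uniform law. Ducas et al. (2025) turn Wagner's method into an approximate discrete Gaussian sampler on lattices.

### B.2 Sampling Balanced Assignments

The Gram–Schmidt walk design (Harshaw et al., 2024) and the Ising design of Guo et al. (2026) balance covariates in polynomial time, using laws other than the uniform law on $\mathcal W_a$. Mikulincer and Sohn (2025) prove rapid mixing on the cube under a rank-one quadratic penalty, at scales coarser than the effect of a single flip.

Several ingredients of our algorithms are familiar from exact simulation. Selecting from an auxiliary list and then rejecting is the principle of ensemble rejection sampling (Deligiannidis et al., 2020). The filler step is an instance of probabilistic divide-and-conquer (Arratia and DeSalvo, 2016). Look-ahead functions such as $h_i$ are standard in sequential Monte Carlo (Guarniero et al., 2017). The Fourier argument in Lemma A.2 follows the approach of Borgs et al. (2001) to counting partitions.
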